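# Continuous-Time Mean–Drawdown Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolio selection in a market with continuous Itô prices, where the expected gain is prescribed and risk is measured by the drawdown of discounted wealth from its running maximum. First, we find the efficient frontier for the expected maximum drawdown in closed form. If the integrated squared Sharpe ratio is a constant $2a>0$, then the supremum $\Gamma$, over all dynamic portfolios, of expected gain divided by expected maximum drawdown is the positive root of
$$\Gamma-\log(1+\Gamma)=a.$$
We construct asymptotically optimal portfolios and show that the supremum is not attained when the Sharpe ratio is constant. Next, for an arbitrary risk premium in a possibly incomplete market, $\Gamma$ is finite if and only if the premium is in BMO, and the BMO norm determines $\Gamma$ within a factor of two. Finally, if the integrated squared Sharpe ratio is bounded and not identically zero, optimal portfolios exist for every nondecreasing convex function of the maximum drawdown that grows at least like a power $p>1$. This contrasts with the mean–downside-risk model. In a complete market with bounded premium, the corresponding strictly convex problem for the terminal drawdown is solved explicitly.

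## 1 Introduction

Variance penalizes gains as well as losses, and it has long been an aim of portfolio theory to replace it by a measure of loss alone. In a single period this can be done [14]. In continuous time, Jin, Yan and Zhou [15] found an obstruction. In a complete market whose pricing kernel has an atomless law of full support, such as the Black–Scholes market, the mean–semivariance problem has no solution except at the riskless target. The same holds for a wide class of downside risks. The reason is that a very large payoff on a very cheap event raises the mean at almost no cost, and a downside measure of terminal wealth does not notice it.

Is there a measure of loss alone for which Markowitz's programme can be carried out in continuous time? The obstruction suggests where to look. A portfolio that replicates such a payoff may build up large interim gains and then lose them. These losses become visible if one measures the downside from the running maximum instead of the mean. This leads to the maximum drawdown, and to the Calmar ratio of expected gain to expected maximum drawdown.

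Magdon-Ismail et al. [16, 17] computed this ratio for a constant exposure to a Brownian motion with drift. Chekhlov, Uryasev and Zabarankin [6] optimized drawdown measures over fixed portfolio weights. Dynamic models have mostly imposed a hard drawdown limit [8, 9, 12, 13], or minimized the probability or duration of a given drawdown [1, 19]. Dubins, Gilat and Meilijson [11] bounded the expected maximum drawdown of a martingale sharply from *above*, whereas an efficient frontier needs a sharp bound from *below*. To our knowledge, the best Calmar ratio obtainable by dynamic trading has not been determined, even in the Black–Scholes market.

We determine it whenever the integrated squared Sharpe ratio is a constant $2a$. It is the root of $\Gamma-\log(1+\Gamma)=a$. This is the drawdown counterpart of the slope $\sqrt{e^{2a}-1}$ of the mean–variance frontier [20]. For a general risk premium we characterize when $\Gamma$ is finite. The expected maximum drawdown turns out to be a borderline case. With a constant Sharpe ratio its infimum is not attained, but the infimum of every higher moment is.

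The reduction to a static problem in [15] is unavailable, because the risk depends on the whole path. We use instead a pricing kernel reflected between two barriers. (A dual process with one reflecting barrier appears in the tracking problem of Bo, Liao and Yu [3].) The best upper barrier corresponds to a free boundary problem of the type that Caffarelli and Vázquez [5] studied for flame propagation. A conservation law gives its lifetime exactly, and this produces the formula.

Section 2 sets up the model and the basic inequality. Section 3 derives the frontier, and Section 4 proves non-attainment. Section 5 treats random risk premia and Section 6 convex risk functions. Section 7 concludes.

## 2 Problem formulation

Fix $T>0$ and a filtered probability space satisfying the usual conditions, carrying a $d$-dimensional $\mathcal F_t$-Brownian motion $W$. The filtration may be larger than that of $W$, so the market may be incomplete. We use standard stochastic calculus as in [10, 18].

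All values are in units of the bank account. The stocks have returns $\Sigma_t(dW_t+\theta_t\,dt)$, where $\Sigma$ and $\theta$ are progressive, $\Sigma$ is invertible, and $\int_0^T|\theta|^2dt<\infty$ a.s. Put
$$A_t=\frac12\int_0^t|\theta_s|^2ds,\qquad \rho_t=\exp\Big(-\int_0^t\theta_s'\,dW_s-A_t\Big).\tag{1}$$
We assume throughout that $P(A_T>0)>0$.

If the amounts $\pi$ are held in the stocks, we call $\varphi=\Sigma'\pi$ the *portfolio*. It is a progressive process with $\int_0^T|\varphi|^2dt<\infty$ a.s., and its gain is
$$X_t=\int_0^t\varphi_s'(dW_s+\theta_s\,ds).\tag{2}$$
The running maximum, the drawdown and the maximum drawdown are
$$M_t=\max_{s\le t}X_s,\qquad D_t=M_t-X_t,\qquad m_t=\max_{s\le t}D_s .$$

**Definition 2.1** A portfolio is *admissible* if $X^*:=\max_{t\le T}|X_t|$ is integrable.

Given $z>0$ and a nondecreasing convex $f:[0,\infty)\to\mathbf R$, the problem is
$$\text{Minimize } Ef(m_T),\quad\text{subject to } \varphi\text{ admissible},\ EX_T=z.\tag{3}$$
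By scaling, the infimum for $f(x)=x$ is $z/\Gamma$, where
$$\Gamma:=\sup\Big\{\frac{EX_T}{Em_T}:\ \varphi\text{ admissible},\ Em_T>0\Big\}.\tag{4}$$
Note that $m_T=0$ forces $X\equiv0$, since a nondecreasing $X$ has no quadratic variation.

**Definition 2.2** A *regulated kernel* is a continuous adapted process $Z\ge1$ satisfying
$$dZ=-Z\theta'dW+dL-dK,\tag{5}$$
where $L$ and $K$ are continuous, adapted, nondecreasing and null at $0$. For a constant $C$, a *$C$-certificate* is a regulated kernel together with a càdlàg adapted process $J$ such that $Z-1\le J\le C$ and $J+K$ is a local martingale.

Skorokhod reflection of $\log\rho$ in $[0,\log b]$ gives a regulated kernel for which $L$ grows only on $\{Z=1\}$ and $K$ only on $\{Z=b\}$. We call it the kernel *reflected in $[1,b]$*.

Write $Y\simeq \tilde Y$ if $Y-\tilde Y$ is a local martingale null at $0$.

**Lemma 2.1** *For every portfolio and every regulated kernel,*
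$$X\simeq (Z-1)D+\int D\,dK-\int(Z-1)\,dM-\int D\,dL.\tag{6}$$
*For every certificate and every continuous adapted nondecreasing $V$ with constant $V_0$,*
$$JV+\int V\,dK\simeq J_0V_0+\int J\,dV.\tag{7}$$

*Proof:* We have $d\langle Z,D\rangle=Z\varphi'\theta\,dt$, which cancels the drift of $-Z\,dX$. Hence
$$d(ZD)=Z\,dM+D\,dL-D\,dK-Z(\varphi+D\theta)'dW.$$
Together with $X=M-D$ this gives (6). Formula (7) is integration by parts. □

The next argument is modelled on the duality between $H^1$ and BMO.

**Theorem 2.1** *Suppose a $C$-certificate exists. Then every portfolio with $Em_T<\infty$ is admissible, and*
$$EX_T+EG_T\le C\,Em_T,\tag{8}$$
*where*
$$G=\int(C-J)\,dm+\int(m-D)\,dK+\int(Z-1)\,dM+\int D\,dL+\big[Jm-(Z-1)D\big].$$
*All five terms are nonnegative, so $\Gamma\le C$. The same holds with $T$ replaced by a stopping time.*

*Proof:* By (6), and (7) with $V=m$, we have $Cm-X\simeq G$. Take stopping times $\sigma_i$, eventually equal to $T$, that reduce the local martingale and bound $X$. Then
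$$EX_{\sigma_i}+EG_{\sigma_i}=C\,Em_{\sigma_i}.$$
Since $M\le X+m$, we obtain $EM_T\le(1+C)Em_T$. Thus $X^*\le M_T+m_T$ is integrable. Dominated convergence and Fatou's lemma give (8). □

## 3 The Mean–Maximum-Drawdown Model

Let $\gamma$ be the inverse of the increasing function
$$h(C)=C-\log(1+C)=\int_1^{1+C}\frac{C-(y-1)}{y^2}\,dy,\qquad C\ge0.\tag{9}$$

**Theorem 3.1** *Let $a>0$.*

(i) *If $A_T\le a$ a.s., then $\Gamma\le\gamma(a)$.*

(ii) *If $A_T\ge a$ a.s., then $\Gamma\ge\gamma(a)$.*

*In particular, if $A_T=a$ a.s., then $\Gamma-\log(1+\Gamma)=a$, and the infimum in (3) with $f(x)=x$ is $z/\gamma(a)$.*

The form of $G$ suggests reflecting $Z$ downwards exactly when $J$ reaches $C$. We approximate this barrier by a staircase. The same construction proves both inequalities.

Fix $C>0$ and $n\ge2$, and put $\eta=C/n$ and $b_k=1+k\eta$. We work backwards from the horizon, starting with $g_{n-1}(y)=y-1$ on $[1,b_{n-1}]$.

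Suppose that $g_k$ is smooth and convex on $[1,b_k]$, with $0<g_k'\le1$ on $(1,b_k]$ and $C-\eta\le g_k(b_k)<C$. Lemma A.1 provides a solution $j_k(s,y)$ of
$$\partial_sj_k=y^2\partial_y^2j_k,\qquad j_k(0,\cdot)=g_k,\qquad \partial_yj_k(s,1)=0,\qquad \partial_yj_k(s,b_k)=1 .$$
Let $s_k$ be the first $s$ with $j_k(s,b_k)=C$. It is positive by continuity and finite by (20). Define $g_{k-1}$ as the restriction of $j_k(s_k,\cdot)$ to $[1,b_{k-1}]$. By Lemma A.1 it satisfies the same hypotheses, so we may continue down to $k=1$.

Now reverse time. Put $a_0=0$, $a_k=s_1+\dots+s_k$ and $S=a_{n-1}$. For $a_{k-1}\le r<a_k$ set
$$b(r)=b_k,\qquad j(r,y)=j_k(a_k-r,y),$$
and set $b(S)=b_{n-1}$ and $j(S,y)=y-1$. Consecutive pieces agree at $r=a_k$ for $y\le b_k$.

**Lemma 3.1** *Each $j(r,\cdot)$ is convex with slope in $[0,1]$, and*
$$y-1\le j(r,y)\le C,\qquad j(r,b(r))\ge C-\eta,\qquad j(0,1)\ge C-\eta .$$
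*Moreover,*
$$0\le\int_1^{b(r)}\frac{C-j(r,y)}{y^2}\,dy-r\le\frac{C\eta}2,\qquad 0\le h(C)-S\le\frac{C\eta}2.\tag{10}$$

*Proof:* The first assertions follow from the construction, since $j_k$ is nondecreasing in both variables.

For (10), follow the integral of $(C-j)/y^2$ through the backward construction. Begin with $j=y-1$ on $[1,b_n]$, where it equals $h(C)$. By (20), it decreases at unit rate during each stage. Each restriction from $[1,b_k]$ to $[1,b_{k-1}]$ removes between $0$ and $\eta^2/2$, because $0\le C-j\le b_k-y$ at that moment. After $n$ restrictions the interval is a point and the integral is $0$. Finally, $n\eta^2/2=C\eta/2$. □

Let $\tau_k=\inf\{t:A_t\ge a_k\}\wedge T$ and $\tau=\tau_{n-1}$. Start $Z$ at $1$ and reflect it in $[1,b_k]$ during $[\tau_{k-1},\tau_k]$. Put $J_t=j(A_t,Z_t)$.

**Lemma 3.2** *The pair $(Z,J)$ is a $C$-certificate on $[0,\tau]$. This remains true if the kernel is started at $1$ at a later point of the staircase.*

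*Proof:* By the Dambis–Dubins–Schwarz theorem, $\log\rho_t=\omega(A_t)$ for a Brownian motion $\omega$ with variance $2$ and drift $-1$, possibly on an enlarged space. Reflection commutes with this time change. If $Z$ were at a barrier when $A$ reaches $a_k$, then $\omega$ would have a one-sided local extremum at the fixed time $a_k$. This has probability zero.

Hence, almost surely, the path $(a_k-A_t,Z_t)$ avoids the two corners where $j_k$ may fail to be smooth. Itô's formula therefore applies to $j_k$ and its derivatives throughout each stage. Since $\frac12d\langle Z\rangle=Z^2dA$, the equation and boundary conditions give
$$dJ=-Z\,\partial_yj\,\theta'dW-dK.$$
The bounds on $J$ come from Lemma 3.1. □

*Proof of Theorem 3.1(i):* Let $C>\gamma(a)$. By (10), $S>a$ for large $n$, and then $\tau=T$. Theorem 2.1 gives $\Gamma\le C$. □

For the converse, take $C=\gamma(a)$, so that $S\le a\le A_T$ and $A_\tau=S$. Write $u=\partial_yj$, and define
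$$U_t=u(A_t,Z_t),\quad w_t=\partial_yu(A_t,Z_t),\quad V_t=\exp\int_0^tw\,dK,\quad \varphi=VZw\,\theta\,\mathbf 1_{[0,\tau]}.\tag{11}$$
Here $0\le U\le1$, and $w$ is nonnegative and pathwise bounded.

**Lemma 3.3** $EV_\tau<\infty$.

*Proof:* Fix a stage $k$ and write $u_k=\partial_yj_k$. Choose a smooth $\zeta:[1,b_k]\to[0,1]$ equal to $0$ near $1$ and to $1$ near $b_k$. For $s\le s_k$ put
$$\psi(s,y)=\zeta(y)\,y\,u_k(s,y)+1-\zeta(y).$$
The function $u_k$ is nondecreasing in $y$, and is positive and continuous in $s$ at each interior $y$. Hence $\delta\le\psi\le b_k$ for some $\delta>0$.

Let $\mathcal L=-\partial_s+y^2\partial_y^2$. Differentiating the equation for $j_k$ gives $\mathcal L(yu_k)=0$. Thus $\mathcal L\psi$ vanishes near both barriers, and so is bounded. At $y=1$ we have $\partial_y\psi=0$. At $y=b_k$ we have $\partial_y\psi=1+\psi\,\partial_yu_k$. Therefore, along $(a_k-A,Z)$,
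$$d(\psi V)=V\mathcal L\psi\,dA-V\,dK+d(\text{local martingale}).$$
With $c=\sup|\mathcal L\psi|/\delta$, the process $e^{-cA}\psi V$ is a nonnegative local supermartingale during the stage. Consequently
$$EV_{\tau_k}\le\delta^{-1}b_ke^{cs_k}EV_{\tau_{k-1}}.$$
There are finitely many stages. □

**Proposition 3.1** *If $A_T\ge a$ a.s., the portfolio (11) is admissible and satisfies*
$$EX_T\ge(1-1/n)\,\gamma(a)\,Em_T>0 .$$

*Proof:* We work on $[0,\tau]$. Since $\partial_su_k=y^2\partial_y^2u_k+2y\partial_yu_k$, Itô's formula gives
$$dU=-Zw\,\theta'(dW+\theta\,dt)+w\,dL-w\,dK.$$
As $U=1$ wherever $K$ grows, and $U_0=0$, it follows that
$$VU=-X+\int Vw\,dL .$$
The left side is nonnegative. The integral is nondecreasing and grows only where $Z=1$, hence only where $VU=0$. Skorokhod's lemma identifies
$$M=\int Vw\,dL,\qquad D=VU.$$
In particular $m\le V$. Lemma 3.3 and Theorem 2.1 on $[0,\tau]$ show that the portfolio is admissible.

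The last two integrals in (6) vanish, and $D=V$ wherever $K$ grows. So (6) and (7) yield
$$X+JV-(Z-1)D\simeq J_0+\int J\,dV\ \ge\ (C-\eta)V.$$
The inequality uses Lemma 3.1, because $V_0=1$ and $V$ grows only at the upper barrier. The local martingale here is dominated by a multiple of $X^*+V_\tau$, so it is a martingale.

At time $\tau$ we have $J=Z-1$ and $U=1$ a.s. Hence $D_\tau=m_\tau=V_\tau\ge1$, and the left side equals $X_\tau$. Taking expectations proves the claim. □

Letting $n\to\infty$ proves Theorem 3.1(ii).

**Remark 3.1** Stopping when $|X|+\int|\varphi|^2dt$ reaches a large level changes the ratio in (4) arbitrarily little. Thus $\Gamma$ is the same for the square-integrable portfolios of [15], in the market considered there.

**Remark 3.2** The same constant governs logarithmic drawdowns. The logarithm of a positive wealth process starting at $1$ has the form $Y=X-\frac12\langle X\rangle$. Then $Y_T\le X_T$, and the maximum drawdown $m_T^Y$ of $Y$ is at least that of $X$. Under (i), $EY_T\le\gamma(a)Em_T^Y$ whenever the right side is finite. If $A_T=a$, small multiples of the stopped portfolios in Remark 3.1 show that the constant is sharp.

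**Example 3.1** For a constant Sharpe ratio, $a=|\theta|^2T/2$. A Sharpe ratio of $1$ over one year gives $\Gamma\approx1.358$. As $T\to0$, $\Gamma\sim|\theta|\sqrt T$. As $T\to\infty$, $\Gamma=a+\log a+o(1)$, whereas a constant exposure achieves only order $a/\log a$ [16, 17].

## 4 Non-attainment of the Frontier

**Theorem 4.1** *If $|\theta|$ is a positive constant, then problem (3) with $f(x)=x$ has no optimal solution for any $z>0$.*

We show that an optimal portfolio would have to follow a limit of the staircases, and that this is impossible near time $0$.

Rescale time so that $A_t=t$ and $T=a$. Put $\omega=\log\rho$, $C=\gamma(a)$ and $dQ=\rho_TdP$. Under both $P$ and $Q$, $\omega$ is a Brownian motion with variance $2$ and constant drift. Every gain process is a $Q$-local martingale.

By (10) we can choose $C_n\to C$ so that the $n$-step staircase for $C_n$ has duration $S_n\ge a$, with $S_n\to a$. Discard its first $S_n-a$ units of time. Denote the resulting objects on $[0,a]$ by $b^n,j^n,Z^n,L^n,K^n$, with $Z_0^n=1$, and put $H^n=C_n-j^n$. By Helly's theorem we may assume that $b^n$ converges pointwise to a nondecreasing function $b=1+\beta$.

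**Lemma 4.1** *If $t>0$ and $y_n\to y\in[1,b(t))$, with $y_n\ge1$, then $\liminf H^n(t,y_n)>0$. Moreover, there are $c<\infty$ and $t_i\downarrow0$ such that*
$$\beta(t)\ge\sqrt{2t}\ \text{ for all }t,\qquad \beta(t_i)\le c\sqrt{t_i}.\tag{12}$$

*Proof:* By (10), $\int_1^{b^n(t)}H^n(t,y)y^{-2}dy\to t$. Since $H^n(t,y)\le C_n/n+b^n(t)-y$, we get $t\le\beta(t)^2/2$. Concavity and monotonicity give
$$H^n(t,1)\,\frac{b^n(t)-y}{b^n(t)-1}\le H^n(t,y)\le H^n(t,1).\tag{13}$$
Integrating, we find that $H(t):=\liminf_nH^n(t,1)$ satisfies, for $t>0$,
$$\frac t{\beta(t)}\le H(t)\le\frac{2(1+C)^2t}{\beta(t)}\le(1+C)^2\sqrt{2t}.\tag{14}$$
The first assertion follows from (13) and (14).

Suppose that $\beta(t)/\sqrt t\to\infty$ as $t\to0$. Start the $n$th kernel at $1$ at time $t$. For small $t$ and then large $n$, it stays below $1+(b^n(t)-1)/4$ until time $16t$ with probability at least $2/3$. Until it reaches that level, $H^n$ evaluated along it is a nonnegative bounded martingale. By (13),
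$$H(t)\ge\tfrac23\cdot\tfrac34\,H(16t)=\tfrac12H(16t).$$
Thus $H(16^{-k}t_0)\ge2^{-k}H(t_0)>0$ for some $t_0$ and all $k$. This contradicts (14). □

The formula for the two-sided Skorokhod map [4] reads
$$\log Z^n_t=\omega_t-\max\Big\{\min_{[0,t]}\omega,\ \sup_{s\le t}\Big[(\omega_s-\log b^n(s))\wedge\min_{[s,t]}\omega\Big]\Big\}.$$
For every $\varepsilon>0$ and large $n$, monotonicity gives $b^n(s)\ge b((s-\varepsilon)_+)-\varepsilon$ for all $s$, and the same with $b$ and $b^n$ interchanged. Since $\omega$ is uniformly continuous, $Z^n$ converges uniformly to a continuous process $Z$.

From now on let $b$ denote its left-continuous version, for which Lemma 4.1 still holds. Then $1\le Z\le b$. Each $t>0$ has a neighbourhood on which either $L^n$ is constant for all large $n$, or $K^n$ is. The increments of the other process then converge there. So on $(0,a]$ the process $Z$ is the kernel reflected in $[1,b(t)]$, and $dL^n,dK^n$ converge locally weakly to its regulators $dL,dK$. After any positive stopping time, $Z$ is determined by that time, its current value and the later increments of $\omega$.

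Suppose now that $X$ is optimal, so that $EX_T=C\,Em_T>0$. By (8), the nonnegative variables $G_T^n$ tend to zero in mean. Fatou's lemma and Lemma 4.1 give, almost surely on $(0,a]$,
$$\begin{gathered}
M\text{ grows only on }\{Z=1\},\qquad m\text{ grows only on }\{Z=b\},\\
D=0\text{ on }\operatorname{supp}dL,\qquad D=m\text{ on }\operatorname{supp}dK,\qquad (Z_T-1)(m_T-D_T)=0 .
\end{gathered}\tag{15}$$

Under $Q$, $X$ is a time-changed Brownian motion, so $M$ and $m$ leave zero at the same instant. By (12) and (15), that instant cannot be positive. Hence the event $\{m_t>0\text{ for all }t>0\}$, which belongs to $\mathcal F_0$, has positive probability. We condition on it.

**Lemma 4.2** *For each $t\in(0,T)$ there is a Borel function $\psi_t$ such that $E[m_T\mid\mathcal F_t]=m_t\,\psi_t(Z_t)$.*

*Proof:* For $0<t\le T$ the law of $Z_t$ has no atoms. At a barrier this follows as in Lemma 3.2. In the interior, $\log Z_t=\log Z_r+\omega_t-\omega_r$ for some rational $r<t$, and each of these variables is atomless.

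Fix $t\in(0,T)$ and let $\sigma$ be the first time after $t$ at which $Z$ meets a barrier, capped at $T$. Put $Y_s=\log Z_t+\omega_s-\omega_t$. The variable $Z_t$ is atomless and independent of these increments. So, almost surely, for no rational $t'>t$ does $\min_{[t,t']}Y$ or $\max_{[t,t']}(Y-\log b)$ equal zero. On $\{\sigma<T\}$, the path $Y$ therefore crosses the barrier immediately after meeting it. Thus $\sigma$ lies in the support of the corresponding regulator.

By (15), $M$ and $m$ are constant on $[t,\sigma]$, and $D_\sigma=m_t\mathbf 1_{\{Z_\sigma>1\}}$. On this interval $D/m_t$ is a bounded $Q$-martingale. Hence
$$U_t:=D_t/m_t=Q(Z_\sigma>1\mid\mathcal F_t)$$
is a function of $Z_t$.

The process $U$ is a continuous semimartingale on $(0,T]$, with
$$dU=(dM-dX)/m-dm/m .$$
By the occupation formula, $\varphi=0$ almost everywhere on $\{U=1\}$, so $\mathbf 1_{\{U=1\}}dU=-dm/m$. By Tanaka's formula, $2\log(m_T/m_t)$ is the local time of $1-U$ at $0$ over $[t,T]$. It is determined by the values of $U$ at rational times in $(t,T)$, and hence by $(Z_s)_{s\ge t}$. The Markov property finishes the proof. □

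*Proof of Theorem 4.1:* As $t\downarrow0$, $E[m_T\mid\mathcal F_t]$ converges to the finite positive limit $E[m_T\mid\mathcal F_0]$. Take $t=t_i$ and $r=t/4$, and put $\Delta_i(y,y')=\log\psi_t(y')-\log\psi_r(y)$. By Lemma 4.2,
$$\log(m_t/m_r)+\Delta_i(Z_r,Z_t)\to0\quad\text{a.s. as }i\to\infty.\tag{16}$$

We now work under $Q$. By (12), $\sqrt t/2\le\beta\le c\sqrt t$ on $[t/8,t]$. Let $\nu_i$ be the uniform law on $[1+\sqrt t/8,\,1+\sqrt t/4]$. By Brownian scaling there is $\delta>0$, independent of large $i$, with the following two properties.

(a) Let $t/8\le s$ and $s+t/16\le s'\le t$. From any $Z_s\le1+\sqrt t/4$, the law of $Z_{s'}$, restricted to paths staying below $1+\sqrt t/3$, dominates $\delta\nu_i$.

(b) From any state at a time $s\in[t/8,t/4]$, with probability at least $\delta$, first $K$ and then $L$ increases before time $s+t/16$.

Property (a) is positivity of the heat kernel with one reflecting and one absorbing end. For (b), it suffices that $\omega$ rise and then fall by more than $c\sqrt t$.

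Apply (b) at time $t/8$, and then (a) from the visit to $1$. This shows that the law of $Z_r$ dominates $\delta^2\nu_i$. Another use of (a), with (15), shows that the law of $(Z_r,Z_t)$ restricted to $\{m_t=m_r\}$ dominates $\delta^3\nu_i\otimes\nu_i$. By (16), $\Delta_i\to0$ in $\nu_i\otimes\nu_i$-probability.

Next apply (b) at time $r$. By (15), with probability at least $\delta$ there are stopping times $r\le\sigma<\sigma'\le r+t/16$ with
$$D_\sigma=m_\sigma,\qquad D_{\sigma'}=0,\qquad Z_{\sigma'}=1 .$$
After $\sigma$, the process $D$ is a local martingale until it hits zero. So it hits zero before $e^\varepsilon m_\sigma$ with probability at most $1-e^{-\varepsilon}\le\varepsilon$. Take $\varepsilon=\delta/2$ and use (a) from $\sigma'$. The law of $(Z_r,Z_t)$ restricted to $\{m_t\ge e^\varepsilon m_r\}$ then dominates $\frac12\delta^4\nu_i\otimes\nu_i$. By (16),
$$(\nu_i\otimes\nu_i)(\Delta_i>-\varepsilon/2)\to0 .$$
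This contradicts the preceding paragraph. □

## 5 The Model with a General Risk Premium

We now impose no bound on $\theta$ or $A_T$. Let
$$B=\sup_\sigma\big\|E[A_T-A_\sigma\mid\mathcal F_\sigma]\big\|_\infty\in(0,\infty],$$
where $\sigma$ ranges over stopping times. Thus $2B$ is the squared BMO norm of $\int\theta'dW$.

**Theorem 5.1** *The ratio $\Gamma$ is finite if and only if $B$ is finite, and*
$$\frac{B+\sqrt{B^2+4B}}2\le\Gamma\le B+2\sqrt B.\tag{17}$$

The upper bound is at most twice the lower bound.

*Proof:* Suppose $B<\infty$. Reflect $Z$ in $[1,b]$, where $b=1+\sqrt B$, and put $q=1-1/b$. Define $\chi$ on $[1,b]$ by $\chi'(y)=(1-1/y)/q$ and $\chi(b)=b-1$. Then $y-1\le\chi(y)\le b-1$, and
$$d\chi(Z)=q^{-1}dA-dK+d(\text{local martingale}).$$
Hence $J_t=\chi(Z_t)+q^{-1}E[A_T-A_t\mid\mathcal F_t]$ gives a certificate with constant $b-1+B/q=B+2\sqrt B$. Theorem 2.1 yields the upper bound.

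Conversely, suppose $\Gamma<C<\infty$. Put $b=1+C$, reflect $Z$ in $[1,b]$ from $Z_0=1$, and hold $\varphi=\theta/Z$. Itô's formula gives
$$X=1/Z-1+L-K/b^2,\qquad \log Z=\log\rho+L-K/b .$$
The first identity implies $m\le C/b+K/b^2$. Since $1/Z-1+\log Z\ge0$, we obtain the pathwise inequality
$$X_t-Cm_t\ge A_t+\int_0^t\theta'dW-\frac{C^2}{1+C}.\tag{18}$$
Start this portfolio at a stopping time $\sigma$, on an event $F\in\mathcal F_\sigma$. Stop it along a sequence that bounds $X$ and reduces the stochastic integral. The left side of (18) then has nonpositive mean, because $C>\Gamma$. Monotone convergence gives
$$E[\mathbf 1_F(A_T-A_\sigma)]\le P(F)\,\frac{C^2}{1+C}.$$
Therefore $B\le\Gamma^2/(1+\Gamma)$, which is the lower bound. □

**Example 5.1** The lower bound is attained for every finite value of $B$. The example uses a two-stage stopping rule like the extremal one in [11].

Let $d=1$, $C>0$ and $b=1+C$. Run $\theta_t=(T-t)^{-1/2}$ until the kernel reflected in $[1,b]$ has travelled from $1$ to $b$, at time $\sigma$, and back to $1$, at time $\sigma'<T$. Afterwards set $\theta=0$. Taking $J=C$ before $\sigma$ and $J=Z-1$ afterwards gives a certificate, so $\Gamma\le C$.

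Itô's formula for $Z-\log Z$ and for $Z/b-\log Z$ gives
$$EA_\sigma=C-\log b,\qquad E(A_{\sigma'}-A_\sigma)=\log b-C/b .$$
Thus $B\ge C^2/(1+C)$. Theorem 5.1 now forces $\Gamma=C$ and $B=C^2/(1+C)$.

**Example 5.2** If $\theta$ is a nondegenerate Ornstein–Uhlenbeck process, then $E[A_T-A_t\mid\mathcal F_t]$ is unbounded for $0<t<T$. Hence $\Gamma=\infty$, and any target can be met with an arbitrarily small expected maximum drawdown.

## 6 The General Mean–Drawdown-Risk Model

We return to convex risk functions. The following condition covers $f(x)=x^2$, the analogue of the semivariance.

**Assumption 6.1** The function $f$ is convex and nondecreasing, and $f(x)\ge c_1x^p-c_2$ for some $p>1$ and $c_1,c_2>0$.

**Theorem 6.1** *If $A_T$ is bounded and Assumption 6.1 holds, then problem (3) has an optimal portfolio for every $z>0$.*

*Proof:* By Theorem 5.1, $0<\Gamma<\infty$. Stopping and scaling give a feasible portfolio with bounded gain, so the infimum is finite.

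Let $X$ be admissible, $\sigma$ a stopping time and $F\in\mathcal F_\sigma$. The gain $\mathbf 1_F(X_t-X_{t\wedge\sigma})$ has maximum at least $\mathbf 1_F(M_T-M_\sigma)$ and maximum drawdown at most $\mathbf 1_Fm_T$. By (4),
$$E[M_T-M_\sigma\mid\mathcal F_\sigma]\le(1+\Gamma)E[m_T\mid\mathcal F_\sigma].$$
The Garsia–Neveu lemma [10] turns this into $\|M_T\|_p\le p(1+\Gamma)\|m_T\|_p$. Hence $\|X^*\|_p\le c\|m_T\|_p$.

Next use $\langle X\rangle=X^2-2\int X\,dX$. The Burkholder–Davis–Gundy inequality and the bound on $A_T$ give
$$E\langle X\rangle_T^{p/2}\le c\,E(X^*)^p+c\,E\big[(X^*)^{p/2}\langle X\rangle_T^{p/4}\big].$$
After localization, the Cauchy–Schwarz inequality yields $\|\langle X\rangle_T^{1/2}\|_p\le c\|X^*\|_p$.

A minimizing sequence is therefore bounded in the reflexive space of progressive elements of $L^p(\Omega;L^2([0,T];\mathbf R^d))$. On that space the linear map $\varphi\mapsto X$ is continuous for the norm $\|X^*\|_p$. So the constraint is closed and affine. The objective is convex, and lower semicontinuous by Fatou's lemma. Any weak limit point is optimal. □

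Explicit portfolios are available in the complete market of [15].

**Assumption 6.2** The filtration is the augmented filtration of $W$, and $\theta$ is bounded.

Let $dQ=\rho_TdP$ and $R_t=\rho_t/\min_{s\le t}\rho_s$. This is a regulated kernel with $K=0$ and $L_t=\max_{s\le t}\log(1/\rho_s)$, and $\max_tR_t$ has moments of all orders. Let $\mathcal X$ be the class of gains with $X^*\in L^q$ for some $q>1$. By (6) and dominated convergence,
$$EX_T\le E[(R_T-1)D_T],\qquad X\in\mathcal X.\tag{19}$$

The next lemma uses the last passage representation of drawdowns, due to Azéma and Yor [2] and developed in [7]. Let $\ell=\sup\{t\le T:R_t=1\}$.

**Lemma 6.1** *Under Assumption 6.2, let $\xi\ge0$ be $\mathcal F_T$-measurable, have moments of all orders, and vanish on $\{R_T=1\}$. Then some $X\in\mathcal X$ has drawdown*
$$D_t=E_Q[\xi\mathbf 1_{\{\ell\le t\}}\mid\mathcal F_t]$$
*and gives equality in (19).*

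*Proof:* Let $D$ and $\Lambda$ be the optional and dual optional $Q$-projections of $\xi\mathbf 1_{\{\ell\le t\}}$. For a stopping time $\sigma$, the event $\{\ell=\sigma,\ \xi>0\}$ requires $\sigma<T$ and $\rho>\rho_\sigma$ throughout $(\sigma,T]$. This is a null event for a continuous local martingale. Hence $\Lambda$ is continuous and $\Lambda_0=0$. Since $\ell\ge\sigma$ on $\{R_\sigma=1\}$, we also get $D=0$ on $\{R=1\}$. The measure $d\Lambda$ is carried by $\{R=1\}$, because $R_\ell=1$.

By martingale representation, the $Q$-martingale $X=\Lambda-D$ is a gain process. Skorokhod's lemma gives $M=\Lambda$, so $D$ is its drawdown. The Doob and Garsia–Neveu inequalities show that $X^*$ has all moments under $Q$, and hence under $P$. Finally, (6) reduces to $X\simeq(R-1)D$, which gives equality in (19). □

Put $\kappa=E(R_T-1)=E\max_{t\le T}\log(1/\rho_t)>0$. Let $X^\circ$ be the gain obtained from $\xi=(z/\kappa)\mathbf 1_{\{R_T>1\}}$. It has mean $z$ and maximum drawdown at most $z/\kappa$, and it does not depend on $f$.

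**Theorem 6.2** *Suppose Assumption 6.2 holds and $A_T=a$ is constant. For every nondecreasing convex $f$, the infimum in (3) lies between $f(z/\gamma(a))$ and $f(z/\kappa)$. Moreover $\gamma(a)/\kappa<3/2$, and $\gamma(a)/\kappa\to1$ as $a\to\infty$. Thus, for all such $f$ at once, $X^\circ$ is no riskier than any admissible portfolio with expected gain $3z/2$.*

*Proof:* The lower bound follows from Jensen's inequality and Theorem 3.1. The upper bound follows from the properties of $X^\circ$.

By time change, $\kappa=\kappa(a)$ is the expected maximum on $[0,a]$ of a Brownian motion with variance $2$ and drift $1$. Let $v=\sqrt{a/2}$ and let $N$ be standard normal. Spitzer's formula gives $\kappa'(a)=a^{-1}E(\sqrt{2a}\,N+a)_+$. Hence
$$v\kappa'(a)=E(N+v)_+\ge E[(N+v)\mathbf 1_{\{N>-1/2\}}]>0.69\,v+0.35 .$$
On the other hand, $h(C)\le C^2/2$ gives $\gamma\ge2v$, so
$$v\gamma'(a)=v(1+1/\gamma)\le v+\tfrac12 .$$
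Thus $\gamma'<\frac32\kappa'$, and we integrate from $0$. The limit follows from $a\le\kappa\le\gamma(a)\sim a$. □

When risk is charged only on the drawdown at the horizon, the optimum itself is explicit.

**Theorem 6.3** *Suppose Assumptions 6.1 and 6.2 hold and $f$ is strictly convex. Let $I(y)$ maximize $xy-f(x)$ over $x\ge0$. For every $z>0$, the minimum of $Ef(D_T)$ over $X\in\mathcal X$ with $EX_T=z$ is attained by the portfolio of Lemma 6.1 with*
$$\xi=I\big(\lambda(R_T-1)\big),$$
*where $\lambda>0$ is chosen so that $E[(R_T-1)\xi]=z$.*

*Proof:* The function $I$ is continuous, nondecreasing, unbounded and of polynomial growth, with $I(0)=0$. So $\lambda$ exists and Lemma 6.1 applies. For any feasible $X$, the definition of $I$ and (19) give
$$Ef(D_T)\ge Ef(\xi)+\lambda E[(R_T-1)(D_T-\xi)]\ge Ef(\xi).\qquad\square$$

**Example 6.1** For $f(x)=x^2$ the minimum in Theorem 6.3 is $z^2/E(R_T-1)^2$. The minimal variance is $z^2/E(\rho_T-1)^2$, so the reflected kernel takes the place of the pricing kernel. By comparison, the infimum of the semivariance in the Black–Scholes market is $z^2/E\rho_T^2$ and is not attained [15].

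## 7 Conclusion

Measuring losses from the running maximum gives a downside theory of portfolio selection in continuous time. When the integrated squared Sharpe ratio is bounded, optimal portfolios exist for every convex risk function satisfying Assumption 6.1. When it is a constant $2a$, the frontier for the expected maximum drawdown has the exact slope $\gamma(a)$. In a complete market with bounded premium, that slope also locates every other convex frontier within a factor $3/2$ in the target.

We have not found a closed form for the optimum of (3) with strictly convex $f$, nor the best upper bound in (17). All the results assume continuous prices. With jumps, wealth and the kernel can overshoot their barriers, and the identity (6) acquires further terms.

## Appendix

### A A Neumann Problem

**Lemma A.1** *Let $b>1$, and let $g$ be smooth and convex on $[1,b]$ with $0<g'\le1$ on $(1,b]$. There is a continuous function $j$ on $[0,\infty)\times[1,b]$, smooth except possibly at $(0,1)$ and $(0,b)$, such that*
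$$\partial_sj=y^2\partial_y^2j,\qquad j(0,\cdot)=g,\qquad \partial_yj(s,1)=0,\quad\partial_yj(s,b)=1\quad(s>0).$$
*Each $j(s,\cdot)$ satisfies the hypotheses on $g$, the function $j$ is nondecreasing in $s$, and*
$$\int_1^b\frac{j(s,y)}{y^2}\,dy=\int_1^b\frac{g(y)}{y^2}\,dy+s.\tag{20}$$

*Proof:* Let $Y$ be the diffusion with generator $y^2\partial_y^2+2y\partial_y$, absorbed at $1$ and $b$. Before absorption, $\log Y$ is a Brownian motion with drift. Let $\hat g$ equal $g'$ on $(1,b)$, with $\hat g(1)=0$ and $\hat g(b)=1$, and put $u(s,y)=E_y\hat g(Y_s)$.

In the variable $\log y$, $u$ solves a Dirichlet problem with constant coefficients, smooth initial data and constant lateral data. It is therefore smooth away from the two corners, and $\partial_su=\partial_y(y^2\partial_yu)$. Paths driven by the same noise stay ordered and $\hat g$ is nondecreasing, so $u$ is nondecreasing in $y$. Also $0<u\le1$ for $y>1$.

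Define $j(s,y)=c(s)+\int_1^yu(s,v)\,dv$, with $c(s)$ chosen so that (20) holds. By bounded convergence, $j$ is continuous and $j(0,\cdot)=g$. For $s>0$, the function $\partial_sj-y^2\partial_y^2j$ does not depend on $y$. Its integral against $y^{-2}dy$ is $1-[u(s,b)-u(s,1)]=0$, so it vanishes. Finally, $\partial_sj=y^2\partial_yu\ge0$. This identity also gives smoothness of $j$ up to $s=0$ at interior points. □
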